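# An elementary proof of consistency for the joint estimation of asymmetric community numbers in directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a directed network may group one way as senders and another way as receivers, so two community numbers must be estimated. Qing (2025) proposed the sequential goodness-of-fit algorithm DiGoF for this task and stated that it is consistent under the stochastic co-block model for every threshold $n^{-\varepsilon}$. We give a short proof of consistency that quotes no random matrix theorem and no concentration inequality other than Hoeffding's. A count of closed walks handles the true model, and one pair of test vectors handles every underfitted model. The printed statement needs two corrections, both of which we justify by counterexamples. The exponent must satisfy $\varepsilon<2/3$, and we cover this entire range. When the community numbers grow, a merging property that the original proof takes for granted must be assumed or replaced by another condition.

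## 1. Introduction

Citations, hyperlinks and messages have a direction, and nodes that send edges in the same way need not receive them in the same way. The stochastic co-block model (ScBM) of Rohe et al. (2016) describes such networks by two partitions, one into $K_s$ sender communities and one into $K_r$ receiver communities. Most methods for recovering the partitions need both numbers as input.

For undirected networks, Lei (2016) estimated the number $K$ of communities by sequentially testing the largest singular value of a normalized residual matrix. His analysis uses local laws for Wigner matrices and allows $K=O(n^{1/6-\tau})$ with $\tau>0$. Hu et al. (2026) obtained the corresponding null limit for $K=o(n^{1/6})$ under a further balance condition.

Qing (2025) introduced the directed counterpart, DiGoF, whose consistency is the main result (Theorem 3) of that paper. The proof compares the fitted residual matrix with an oracle matrix through several lemmas on estimation error. It then applies the norm bound of Bandeira and van Handel (2016) and the matrix Bernstein inequality. Qing (2026) follows the same oracle approach for multi-layer networks. For one layer, that theorem assumes constant separation, $K^3=o(n)$ and a threshold much larger than $K\sqrt{\log n/n}$, where $K=\max(K_s,K_r)$.

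The theorem of Qing (2025) cannot be proved exactly as printed. Its proof compares the test statistic with $n^{-\varepsilon}$ using a limit that carries no rate. It also asserts that an underfitted clustering puts two whole true communities in one cluster. Both steps can fail, and the conclusion can fail with them (Proposition 1). We contribute the following.

- Under the true model, we bound the statistic by $n^{-2/3}\log^3 n$ for every $K$ that Qing (2025) allows. We work directly with the fitted matrix, so no oracle matrix or perturbation analysis is needed.
- Under underfitting, we bound the statistic from below for all labelings at once. The argument does not use the accuracy of the fitted probabilities.
- We deduce consistency for $0<\varepsilon<2/3$, which is the exact range of validity. For bounded $K$, the other hypotheses are those of Qing (2025). For growing $K$, we either state the merging property used there as a hypothesis or replace it by a separation condition.

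Several ideas come from earlier work. The use of Chebyshev polynomials to reach the scale $n^{-2/3}$ follows Feldheim and Sodin (2010), who treat independent, symmetrically distributed entries. Coding a walk relative to a spanning tree goes back to Füredi and Komlós (1981); see also Bordenave (2020). Conditioning on block totals is standard in exact tests for block models (Karwa et al., 2024). The pigeonhole argument for power follows Lei (2016), and the resulting rate $\sqrt{n/K^3}$ appears in Qing (2026).

## 2. Model formulation and problem statement

This section recalls the setting of Qing (2025). All parameters except $\delta$ and $c_0$ may depend on $n$.

### 2.1. Stochastic co-block model

**Definition 1 (ScBM).** Fix labels $g^s\in\{1,\dots,K_s\}^n$ and $g^r\in\{1,\dots,K_r\}^n$ and a matrix $B\in[0,1]^{K_s\times K_r}$. Put $\Theta(i,j)=B(g^s(i),g^r(j))$. The adjacency matrix $A$ has zero diagonal and independent entries $A(i,j)\sim\mathrm{Bernoulli}(\Theta(i,j))$ for $i\ne j$. We write $\Omega=\mathbb EA$.

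The problem is to recover $(K_s,K_r)$ from $A$. A candidate $(k_s,k_r)$ is *underfitted* if $k_s<K_s$ or $k_r<K_r$.

### 2.2. Theoretical assumptions

Let $K=\max(K_s,K_r)$. Let $\delta_n$ be the smallest $\ell_\infty$ distance between two rows or between two columns of $B$, with $\delta_n=\infty$ if $K=1$.

**Assumption 1.** All entries of $B$ lie in $[\delta,1-\delta]$ for a constant $\delta>0$.

**Assumption 2.** For a constant $c_0>0$, each sender community has at least $c_0n/K_s$ nodes and each receiver community has at least $c_0n/K_r$ nodes.

**Assumption 3.** $K^2\max(\log n,\delta_n^{-2})/n\to0$.

## 3. Goodness-of-fit test

This section defines the statistic and states its behavior under the true and the underfitted models.

### 3.1. Test statistic and its behavior under the true model

Given a candidate $(k_s,k_r)$, a clustering method $\mathcal M$ returns labels $\hat g^s,\hat g^r$ with $k_s$ and $k_r$ classes. Let $\hat B(k,l)$ be the average of $A(i,j)$ over all pairs with $\hat g^s(i)=k$ and $\hat g^r(j)=l$, including those with $i=j$. For $i\ne j$, put $\hat\Omega(i,j)=\hat B(\hat g^s(i),\hat g^r(j))$ and

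$$
\hat R(i,j)=\frac{A(i,j)-\hat\Omega(i,j)}{\sqrt{(n-1)\hat\Omega(i,j)(1-\hat\Omega(i,j))}},
$$

with $0/0=0$ and $\hat R(i,i)=0$. The test statistic is

$$
\hat T_n(k_s,k_r)=\sigma_1(\hat R)-2,
$$

where $\sigma_1$ is the largest singular value. As in Qing (2025, Section 3.2), $\mathcal M$ may be any consistent method.

**Definition 2.** The method $\mathcal M$ is *consistent* if, at the candidate $(K_s,K_r)$, it returns both true partitions with probability tending to one.

**Theorem 1.** *Under Assumptions 1–3, if $\mathcal M$ is consistent, then*

$$
\mathbb P\big(\hat T_n(K_s,K_r)<n^{-2/3}\log^3n\big)\to1 .
$$

*Proof intuition.* Given $\hat B$, the residuals in a block are exchangeable and have a known sum. This gives a recursion for their moments, which we insert into an expansion over closed walks. A walk that follows a spanning tree without turning back has no choices, so we only have to count its turns and its steps off the tree.

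### 3.2. Behavior under underfitted models

If $k_s<K_s$, define the *overlap* $w$ as the largest integer such that some estimated sender community contains at least $w$ nodes from each of two true sender communities. If $k_r<K_r$, define it in the same way with receivers. If both sides are underfitted, take the larger value.

**Theorem 2.** *Under Assumption 2, with probability at least $1-2(4/\mathrm e^2)^n$, every underfitted candidate and every choice of labels satisfy*

$$
\hat T_n\ \ge\ \delta_n\sqrt{c_0w/K}-5\ \ge\ c_0\delta_n\sqrt{n/K^3}-5 .
$$

Since the bound holds for all labels simultaneously, it applies to labels computed from $A$.

## 4. Sequential estimation of community numbers

We now combine the two bounds.

### 4.1. Sequential testing algorithm and its estimation consistency

**Algorithm 1 (DiGoF; Qing, 2025).**

1. List the pairs with $1\le k_s,k_r\le\lfloor\sqrt{n/\log n}\rfloor$ by increasing $k_s+k_r$, breaking ties by increasing $k_s$.
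2. Return the first pair $(\hat K_s,\hat K_r)$ with $\hat T_n<n^{-\varepsilon}$, or the last pair if there is none. The default is $\varepsilon=1/5$.

**Theorem 3 (main theorem).** *Let Assumptions 1–3 hold and let $\mathcal M$ be consistent. If $K$ is unbounded, suppose also that one of the following holds.*

*(a) With probability tending to one, at every candidate preceding $(K_s,K_r)$, some estimated community on an underfitted side contains two true communities.*

*(b) $n\delta_n^2/K^3\to\infty$.*

*Then, for every $0<\varepsilon<2/3$,*

$$
\mathbb P\big((\hat K_s,\hat K_r)=(K_s,K_r)\big)\to1 .
$$

Condition (a) is the merging property used in the proof of Theorem 2 of Qing (2025). It holds whenever $\mathcal M$ splits no true community on an underfitted side, a property that Jin et al. (2023) study for undirected networks. Condition (b) asks nothing of the underfitted labels.

### 4.2. Ratio-based variant and its estimation consistency

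Let $\hat T_n(m)$ be the statistic of the $m$-th candidate. The variant RDiGoF returns $(1,1)$ if $\hat T_n(1)<n^{-1/5}$. Otherwise it returns the first candidate $m\ge2$ for which $r_m=|\hat T_n(m-1)/\hat T_n(m)|$ exceeds a fixed $\tau$, or the last candidate if there is none. Theorem 5 of Qing (2025) holds without correction.

**Theorem 4.** *Let Assumptions 1–3 hold, let $\mathcal M$ be consistent, let $K$ be bounded, and let $\delta_n$ be bounded away from zero. Then RDiGoF is consistent for every sufficiently large constant $\tau$.*

### 4.3. Necessity of the corrections

**Proposition 1.** *DiGoF can be inconsistent under Assumptions 1–3 with a consistent method $\mathcal M$. This happens:*

1. *for every $\varepsilon\ge2/3$, when $K_s=K_r=1$ and $B=1/2$;*
2. *for $\varepsilon=1/5$ and a suitable $\mathcal M$, in a model with $\delta_n=1/4$ and $K\asymp n^{0.48}$.*

## 5. Conclusion

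The consistency of DiGoF follows from a count of closed walks and a pair of test vectors. These give every threshold exponent for which the theorem is true. Like the original result, ours takes exact label recovery at the true pair as a hypothesis. We do not decide whether spectral clustering satisfies condition (a) when the community numbers grow quickly.

## Appendix A. Proofs for DiGoF

Throughout, $n$ is large, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ denotes constants depending only on $\delta$ and $c_0$. Let $\mathcal E$ be the event that

$$
\big|\mathbf 1_I^\top(A-\Omega)\mathbf 1_J\big|\le\sqrt{n|I||J|}\qquad\text{for all }I,J\subseteq\{1,\dots,n\}.
$$

By Hoeffding (1963), a sum of $N$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/N)$. A union bound over the $4^n$ pairs $(I,J)$ gives $\mathbb P(\mathcal E)\ge1-2(4/\mathrm e^2)^n$.

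### Proof of Theorem 1

Put $\eta=(\log n)^{-1/2}$ and $\alpha=\eta/\sqrt n$. Let $L$ be the largest even integer with $L^{3/2}\le\eta\sqrt n$. These choices and Assumption 3 give

$$
K/n=o(\alpha),\qquad L/n=o(\alpha),\qquad L\alpha\le\eta. \tag{1}
$$

**Step 1: Conditioning.** By consistency, it suffices to treat the matrix $\hat R$ built from the true labels. A *block* $\beta$ is the product of a sender community and a receiver community. It has $N_\beta\ge(c_0n/K)^2$ cells, of which $d_\beta\le\sqrt{N_\beta}$ lie on the diagonal. On $\mathcal E$, its fitted probability $p_\beta$ is within $(\sqrt n+1)/\sqrt{N_\beta}=o(1)$ of the true one.

It is therefore enough to prove the bound conditionally on $\hat B$, uniformly over values with all $p_\beta\in[\delta/2,1-\delta/2]$. In this proof and in Lemma 1, expectations and probabilities are conditional on $\hat B$ alone. The conditional law of $A$ is invariant under permutations of the off-diagonal cells of any block.

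Regard the off-diagonal cells as the edges of an $(n-1)$-regular bipartite graph $G$ on $n$ senders and $n$ receivers, and put $Y=\sqrt{n-1}\,\hat R$. The two possible values of $Y_e$ are bounded by $C$ and are at least $2$ apart. Direct calculation gives, for the edges $e$ of a block $\beta$,

$$
Y_e^2=1+\gamma_\beta Y_e,\qquad \sum_{e\in\beta}Y_e=d_\beta\sqrt{\frac{p_\beta}{1-p_\beta}},\qquad\text{where }\gamma_\beta=\frac{1-2p_\beta}{\sqrt{p_\beta(1-p_\beta)}}. \tag{2}
$$

**Step 2: Expansion over walks.** Let $H=\begin{pmatrix}0&\hat R\\ \hat R^\top&0\end{pmatrix}$, whose largest eigenvalue is $\sigma_1(\hat R)$. Define the Chebyshev polynomials by $U_0=1$, $U_1=x$ and $U_{m+1}=xU_m-U_{m-1}$. A *run* of a walk is a maximal sequence of consecutive steps along one edge, where the last and first steps of a closed walk do not count as consecutive. Then

$$
\operatorname{tr}U_L(H)=(n-1)^{-L/2}\sum_{\substack{\text{closed walks in }G\\ \text{of length }L}}\ \prod_{\text{runs}}U_m(Y_e), \tag{3}
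$$

where $m$ and $e$ are the length and the edge of the run.

Indeed, by the recursion, $U_L(x)$ is the total weight of the tilings of $L$ consecutive positions by single tiles of weight $x$ and double tiles of weight $-1$. Substitute $H$ for $x$. Since $G$ is regular, $-I$ is the sum over all two-step walks out and back along an edge, each with weight $-1/(n-1)$. For a fixed walk, the double tiles must then lie within runs. Summing over the tilings of each run gives (3).

**Step 3: Shapes.** Two closed walks have the same *shape* if they start on the same side and have the same pattern of repeated vertices. For each shape, fix a depth-first spanning tree of its graph, rooted at the starting vertex. Every edge outside the tree joins a vertex to one of its ancestors and is called a *back edge*. A *leaf edge* is a tree edge whose lower end has degree one in the graph. Every run on a leaf edge has even length. We use three further terms:

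- An edge is *loose* if it carries just one run, and that run has length $1$ or $2$.
- An edge is *plain* if it is a tree edge carrying just two runs, both of length $1$.
- A run is *marked* if it lies on a back edge or has length at least $2$.

Let $m_e$ be the number of steps on $e$ and $\rho_e$ the number of marked runs on $e$. Put

$$
h_e=\begin{cases}1+\max(\rho_e,2)&\text{for a back edge},\\ \max(\rho_e,2)&\text{for a leaf edge},\\ \rho_e&\text{otherwise}.\end{cases}
$$

Let $h=\sum_eh_e$, let $q$ be the number of steps on edges that are not plain, and let $\kappa$ be the number of loose back edges and loose leaf edges. A closed walk must leave the tree or turn back, so $q\ge1$. By Lemma 2 below, at most $C^qL^h/\kappa!$ shapes have given values of $(q,\kappa,h)$.

**Step 4: The contribution of one shape.** Since $Y_e$ has two possible values, the product of the factors in (3) belonging to $e$ equals $a_e+b_eY_e$ with $|a_e|,|b_e|\le C^{m_e}$. By (2), $a_e=0$ for a loose edge and $a_e=1$ for a plain edge. Expanding the product over $e$ therefore gives a sum over the edge sets $S$ that contain every loose edge.

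For a bipartite graph $S$ with $v$ vertices, define

$$
F(S)=n^{-v}\sum_\phi\Big|\mathbb E\prod_{e\in S}Y_{\phi(e)}\Big|,
$$

where $\phi$ ranges over the injective, side-preserving embeddings of $S$ in $G$. Adding isolated vertices cannot increase $F$.

We bound $F(S)$ by Lemma 1 below, with $s=|S|$. Each loose leaf edge is pendant in $S$, and the cycle rank of $S$ is at most its number of back edges. Using $s\le L$ and $s^\kappa\le\kappa!\,3^s$, we obtain

$$
F(S)\le\kappa!\prod_{e\in S}3\alpha\lambda_e,\qquad
\lambda_e=\begin{cases}L^{-1/2}&\text{for a loose leaf edge},\\ L&\text{for a back edge that is not loose},\\ 1&\text{otherwise}.\end{cases}
$$

This also holds for empty $S$. The sum over $S$ now factorizes. A loose edge contributes at most $C\alpha\lambda_e$, a plain edge at most $1+C\alpha$, and any other edge at most $C^{m_e}$. By (1), $(1+C\alpha)^L\le C$.

The shape has one more vertex than it has tree edges, and $(n-1)^{-L/2}\le2n^{-L/2}$. Its contribution to the expectation of (3) is thus at most

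$$
C^q\,\kappa!\;n\prod_e\omega_e \tag{4}
$$

in absolute value. Here $\omega_e$ is $n^{1-m_e/2}$ for a tree edge and $n^{-m_e/2}$ for a back edge, multiplied by $\alpha\lambda_e$ if $e$ is loose.

**Step 5: Summation.** Write $m=m_e$. Since $L^{3/2}\le\eta\sqrt n$, we have the following upper bounds.

| Edge | $\omega_e$ | $h_e$ | $\omega_eL^{h_e}$ |
|---|---|---|---|
| plain | $1$ | $0$ | $1$ |
| tree, $m=1$ | $\eta$ | $0$ | $\eta$ |
| tree, loose, not a leaf edge, $m=2$ | $\alpha$ | $1$ | $\eta$ |
| leaf, $m=2$ | $\alpha L^{-1/2}$ | $2$ | $\eta^2$ |
| tree, $m\ge3$ | $n^{-(m-2)/2}$ | $m/2\le3(m-2)/2$ | $\eta^{m-2}$ |
| back, $m=1$ | $\eta/n$ | $3$ | $\eta^3$ |
| back, $m\ge2$ | $n^{-m/2}$ | $m+1\le3m/2$ | $\eta^m$ |

In every row after the first, the last entry is at most $\eta^{m/3}$. Hence $L^h\prod_e\omega_e\le\eta^{q/3}$. Also $\kappa\le q$ and $h\le3q$. Multiplying (4) by the number of shapes, and using $\eta\to0$, gives

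$$
|\mathbb E\operatorname{tr}U_L(H)|\le n\sum_{q\ge1}(q+1)(3q+1)(C\eta^{1/3})^q\le n .
$$

Finally, the recursion gives $U_L(z+z^{-1})=\sum_{i=0}^Lz^{L-2i}$. Since $L$ is even, $U_L\ge-(L+1)$ on $\mathbb R$. Moreover, $U_L(x)\ge\mathrm e^{Lu}$ whenever $x\ge2\cosh u$ and $u\ge0$. Take $u=3\log n/L$ and apply Markov's inequality to the nonnegative variable $\operatorname{tr}U_L(H)+2n(L+1)$:

$$
\mathbb P\big(\sigma_1(\hat R)\ge2\cosh u\big)\le\frac{2L+3}{n^2}.
$$

The theorem follows because $2\cosh u-2=O(n^{-2/3}(\log n)^{8/3})$. ∎

### Proof of Theorem 2

Work on $\mathcal E$. By transposition, we may assume that $k_s<K_s$ and that $w$ is attained on the sender side. Each true sender community has at least $c_0n/K^2$ nodes in some estimated community. Since $k_s<K_s$, two true communities use the same one. Hence $w\ge c_0n/K^2$, which is the second inequality.

Choose sets $I,I'$ of size $w$ that lie in one estimated sender community and in two different true communities $k,k'$. Choose $l$ with $|B(k,l)-B(k',l)|\ge\delta_n$, and let $J$ be the true receiver community $l$. All rows in $I\cup I'$ have the same fitted probability $p_j$ in column $j$. Put

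$$
x=\mathbf 1_I-\mathbf 1_{I'},\qquad y_j=\sqrt{p_j(1-p_j)}\;\mathbf 1_J(j).
$$

Then $\|x\|\|y\|\le\sqrt{w|J|}$. Since $\sum_ix_i=0$, the fitted probabilities cancel apart from a diagonal correction:

$$
\sqrt{n-1}\;x^\top\hat Ry=w|J|\big(B(k,l)-B(k',l)\big)+x^\top(A-\Omega)\mathbf 1_J-\sum_{j\in J}x_j\big(\Theta(j,j)-p_j\big).
$$

This remains true if some $p_j\in\{0,1\}$, because $A$ then equals $p_j$ throughout that fitted block.

In absolute value, the second term is at most $2\sqrt{nw|J|}$, and the third is at most $\min(2w,|J|)\le\sqrt{nw|J|}$. Therefore

$$
\sigma_1(\hat R)\ge\delta_n\sqrt{w|J|/n}-3\ge\delta_n\sqrt{c_0w/K}-3 .\qquad∎
$$

### Proof of Theorem 3

By Assumption 3, the true pair is on the list. By Theorem 1, it passes the test with probability tending to one. Every earlier pair is underfitted. By Theorem 2, with probability tending to one, the statistics of all earlier pairs are at least $c_0\delta_n\sqrt{n/K^3}-5$. This bound diverges under (b), and by Assumption 3 it diverges for bounded $K$. Under (a) we have $w\ge c_0n/K$, so the bound improves to $c_0\delta_n\sqrt n/K-5$, which diverges by Assumption 3. In each case all earlier pairs are rejected. ∎

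### A.1. Useful lemmas

An edge is *pendant* if it has an endpoint of degree one. The *cycle rank* of a graph is the least number of edges whose removal leaves a forest.

**Lemma 1.** *Let $1\le s\le L$ and $\theta=\sqrt{s/L}$. If a bipartite graph $S$ has $|S|\le s$ edges, of which $\pi$ are pendant, and has cycle rank $\nu$, then*

$$
F(S)\le\alpha^{|S|}\theta^{\pi}s^{\nu}.
$$

*Proof.* First consider an embedded copy of $S$, and write $c(S)=\mathbb E\prod_{f\in S}Y_f$. Let $e\in S$ lie in the block $\beta$. Multiply the block sum in (2) by $\prod_{f\in S-e}Y_f$ and take expectations. By exchangeability, each edge of $\beta$ outside $S-e$ contributes $c(S)$, and there are at least $N_\beta-d_\beta-L\ge N_\beta/2$ such edges. Each $f\in(S-e)\cap\beta$ contributes $c(S-e-f)+\gamma_\beta c(S-e)$. Hence

$$
|c(S)|\le\frac{C(d_\beta+s)}{N_\beta}|c(S-e)|+\frac2{N_\beta}\sum_{f\in(S-e)\cap\beta}|c(S-e-f)| . \tag{5}
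$$

We now fix $s$ and use induction on $|S|$. The case $|S|=0$ is trivial, and all $o(\cdot)$ terms below are uniform in $S$ and $s$.

*Case 1: $\pi=0$.* Choose $e$ on a cycle. By (1), $N_\beta^{-1/2}=o(\alpha)$ and $d_\beta+s\le2\sqrt{N_\beta}$. Summing (5) over embeddings gives

$$
F(S)\le o(\alpha)F(S-e)+o(\alpha^2)\sum_{f\in S-e}F(S-e-f).
$$

Every graph on the right has cycle rank at most $\nu-1$, and the sum has fewer than $s$ terms. Since $\theta\le1$, the bound follows.

*Case 2: $\pi\ge1$.* Choose $e$ pendant, and sum (5) first over the position of its endpoint of degree one. Let the other endpoint lie in a community of size $n'\ge c_0n/K$. As the first endpoint ranges over all $n$ nodes,

$$
\sum\frac{d_\beta}{N_\beta}=1,\qquad\sum\frac1{N_\beta}\le\frac K{n'}\le1,\qquad\sum\frac{\mathbf 1\{f\in\beta\}}{N_\beta}\le\frac1{n'}\quad\text{for each fixed }f .
$$

Summing over the remaining vertices gives

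$$
F(S)\le\frac{Cs}nF(S-e)+\frac{CK}{n^2}\sum_{f\in S-e}F(S-e-f).
$$

By (1), $s/n=o(\alpha\theta)$ and $sK/n^2=o(\alpha^2\theta^2)$. Deleting an edge lowers $\pi$ by at most one and does not raise $\nu$, so the bound follows again. ∎

**Lemma 2.** *At most $C^qL^h/\kappa!$ shapes have given values of $(q,\kappa,h)$.*

*Proof.* Before, between and after its marked runs, the walk stays in the tree and never turns back. Each such stretch is the unique tree path between its endpoints. It therefore suffices to specify the rooted tree, the back edges and the marked runs. Call the back edges and leaf edges *terminal*. All runs on terminal edges are marked.

First record the side of the root. For each marked run in time order, record its length, whether it starts at the upper or lower end of its edge, and which of four kinds it is:

- the first run on a leaf edge;
- the first run on a back edge;
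- the second run on a terminal edge;
- any other marked run.

The lengths sum to at most $q$, so there are at most $C^q$ records. Let $t_0,t_1,t_2,t_3$ count the four kinds. Then there are $t=t_0+t_1$ terminal edges, and $h=2t+t_1+t_3$. Loose edges have no second run, so $t_2\le t-\kappa$.

Next build the graph. Every childless vertex of a depth-first tree is the lower end of a terminal edge, so the tree is the union of the paths from the root to these lower ends. Add these paths in the order in which the terminal edges are first used. Each path is specified by the existing vertex at which it branches off and by its number of new vertices, possibly zero. These numbers sum to at most $L$. For a back edge, also specify its upper end. The graph has at most $L$ vertices and $L$ edges, so the number of choices is at most

$$
L^{t+t_1}\binom{L+t}{t}\le\frac{2^tL^{2t+t_1}}{t!}.
$$

The edges of the first runs are now known. The second runs lie on distinct terminal edges, which gives at most $t!/(t-t_2)!\le t!/\kappa!$ choices. The other marked runs give at most $L^{t_3}$ choices. Multiplying these bounds and using $t\le q$ proves the lemma. ∎

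## Appendix B. Proof for RDiGoF

*Proof of Theorem 4.* Let $m_*$ be the index of the true pair. If $m_*=1$, apply Theorem 1. Suppose that $m_*>1$.

In a fitted block with $N$ cells and mean $p$, the values $(A(i,j)-p)^2$ sum to $Np(1-p)$. Hence $\|\hat R\|_F^2\le n^2/(n-1)\le2n$ for all labels. By Theorems 1 and 2, there is a constant $c>0$ such that, with probability tending to one,

$$
c\sqrt n\le\hat T_n(m)\le\sqrt{2n}\quad\text{for all }m<m_*,\qquad|\hat T_n(m_*)|\le2 .
$$

Then $(1,1)$ is rejected, $r_m\le\sqrt2/c$ for $2\le m<m_*$, and $r_{m_*}\ge c\sqrt n/2$. Any $\tau>\sqrt2/c$ works. ∎

## Appendix C. Proofs for the counterexamples

Nothing in this appendix is used in the proofs of Theorems 1–4.

*Proof of Proposition 1(1).* Let $X$ be an $n\times n$ matrix of independent uniform signs that equals $2A-1$ off the diagonal. With $\mu=2\hat B-1=O_P(1/n)$, we have

$$
\sqrt{(n-1)(1-\mu^2)}\;\hat R=X-\operatorname{diag}(X)-\mu(\mathbf 1\mathbf 1^\top-I).
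$$

Choose $(u,v)$ uniformly among the pairs of unit vectors with $u^\top Xv=\sigma_1(X)$. Invariance under sign changes of rows and columns gives $\mathbb E(u^\top\mathbf 1)^2=\mathbb E(v^\top\mathbf 1)^2=1$.

Put $M(i,j)=u_iX(i,j)v_j$. By invariance under column permutations, $u^\top\operatorname{diag}(X)v$ has the law of $\sum_iM(i,\psi(i))$, where $\psi$ is an independent uniform permutation. Given $M$, this sum has mean $\sigma_1(X)/n$ and variance at most $\|M\|_F^2/(n-1)=1/(n-1)$.

The variable $(\sigma_1(X)^2-4n)/(2^{4/3}n^{1/3})$ converges in law to the Tracy–Widom distribution $TW_1$, whose support is unbounded above (Soshnikov, 2002; Feldheim and Sodin, 2010, Theorem I.1.2). Testing $\hat R$ against $u$ and $v$ therefore gives

$$
\sigma_1(\hat R)\ge\sigma_1(X)/\sqrt n-O_P(1/n),
$$

and so $\liminf\mathbb P(\hat T_n(1,1)\ge n^{-2/3})>0$. For $\varepsilon\ge2/3$, DiGoF rejects the true pair on this event. ∎

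*Proof of Proposition 1(2).* Let $k\to\infty$ and $n=k(k+1)\lceil k^{1/12}\rceil$, so that $k\asymp n^{0.48}$. Take $(K_s,K_r)=(k+1,k)$, let the communities on each side be intervals of equal length, and let

$$
B(a,b)=\tfrac12+\tfrac14\mathbf 1\{a=b\}.
$$

Assumptions 1–3 hold with $\delta_n=1/4$. Let $\mathcal M$ return the true intervals at $(k+1,k)$. At $(k,k)$, let it keep the receiver labels and distribute the last sender community evenly among the other $k$.

Let $P$, $P'$ and $Q$ be the orthogonal projections that average over the true sender, underfitted sender and true receiver communities. The two fits are $PAQ$ and $P'AQ$. Write $\hat R$ and $\hat R'$ for their residual matrices. On $\mathcal E$, all fitted probabilities lie in $[1/3,5/6]$. Hence, entrywise,

$$
|\hat R'-\hat R|\le Cn^{-1/2}(|D|+|\Xi|),\qquad D=P'\Theta-\Theta,\quad\Xi=(P'-P)(A-\Theta)Q .
$$

The matrix $D$ is supported on $k$ blocks with disjoint rows and columns. In each block, $\Theta$ differs from $3/4$ in at most $n^2/k^3$ cells. Each block of $D$ thus has Frobenius norm at most $nk^{-3/2}$, and so $\||D|\|\le nk^{-3/2}$.

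Also $\operatorname{tr}(PP')\ge k^2/(k+1)\ge k-1$, so $\|P'-P\|_F^2=2k+1-2\operatorname{tr}(PP')\le3$. Splitting $A-\Theta$ into centered noise and a diagonal matrix gives $\mathbb E\|\Xi\|_F^2\le3k/4+3$. Therefore

$$
\|\hat R'-\hat R\|=O_P\big(\sqrt{n/k^3}+\sqrt{k/n}\big)=O_P(n^{-0.22}).
$$

By Theorem 1, $\hat T_n(k,k)<n^{-1/5}$ with probability tending to one. DiGoF then stops before it reaches the true pair. ∎
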